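# The Limits of Repeated Mixing in Lot-Sizing and Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mixing procedure of Günlük and Pochet combines any number of mixed-integer rounding (MIR) inequalities into one cut. Its first application is lot-sizing with constant capacity. We ask how close to the convex hull one gets by applying the procedure repeatedly. Every linear base inequality valid for the current relaxation may be used, and production and flow variables are treated as continuous.

We show that single item lot-sizing with an even number $n$ of periods, capacity 3 and demands at most 3 can require $n/2-1$ rounds of mixing. As $n$ rounds always suffice, the worst case is $\Theta(n)$. Branching does not repair this. For every $r$ there are instances of the same kind on which a tree that branches on arbitrary split disjunctions, and uses all mixed inequalities of rank at most $r$, needs $2^{\Omega(n/(r+1)^2)}$ leaves. For fixed $r$, exponentially many leaves are needed even to reach a small constant relative gap.

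For single commodity network design with one batch size, we give an instance on eight nodes that no finite sequence of mixed inequalities solves. On a chain of such networks, branch-and-cut needs exponentially many leaves whatever the rank of its mixed inequalities.

Keywords: mixed integer programming, mixing inequalities, lot-sizing, cutting plane rank, branch-and-cut.

## 1 Introduction.

Most general purpose cutting planes for mixed-integer programs come from a simple rule that is applied repeatedly. One aggregates the current constraints, derives a cut, adds it to the formulation and starts again. For the mixed-integer rounding (MIR) rule, $n$ rounds give the convex hull of any mixed 0-1 set with $n$ binary variables (see Balas [1], and Nemhauser and Wolsey [18]). A branch-and-cut algorithm can afford only a few rounds, so it matters whether a stronger rule converges faster on the structures that occur in practice.

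The mixing procedure of Günlük and Pochet [16] is the natural candidate. It combines arbitrarily many MIR inequalities in one step, and it has led to convex hull results for many sets (see Van Vyve [21], Conforti, Di Summa, Eisenbrand and Wolsey [6], and Yu and Küçükyavuz [22]). It is also a standard tool for chance constraints (see Luedtke, Ahmed and Nemhauser [17]).

The first application in [16] is single item lot-sizing with constant capacity (LCC). This problem is polynomially solvable (see Florian and Klein [14]) and has an extended formulation of size $O(n^3)$ (see Pochet and Wolsey [19]). One round of mixing produces the $(k,l,S,I)$ inequalities of [19]. These solve LCC when the costs are of Wagner-Whitin type [20], and they include the inequalities that describe the uncapacitated case (see Barany, Van Roy and Wolsey [2]). The conclusion of [16] points out that the success of the procedure depends on finding good base inequalities. One may therefore hope that, with the best possible base inequalities, a few rounds solve LCC in general.

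Several limits of cutting planes and branching are known. Dash and Günlük [11] define the mixing closure and show that a mixed inequality with $k$ terms has MIR rank at most $k$. They also show that mixing proofs can be exponentially long for a set taken from proof complexity. Dey [12] shows that the MIR rank of a mixed inequality can be $\lceil\log_2(k+1)\rceil$ or more, so lower bounds for MIR do not automatically carry over to mixing. Linear lower bounds on the split rank are known for specially constructed polytopes (see Cornuéjols and Li [9], and Dash and Dubey [10]). The closest result is that of Dey and Shah [13], who prove that branch-and-bound with general split disjunctions needs exponentially many nodes for lot-sizing. Their trees contain no cuts, and their instances are uncapacitated, so one round of mixing solves them at the root.

Our purpose is to show that no choice of base inequalities makes mixing converge quickly for LCC, even when it is combined with general branching.

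We now make the procedure precise. A point $p=(x,y)$ has continuous variables $x$ and integer variables $y=y(p)$. An *integral function* is an affine function of $y$ with integer coefficients and integer constant term. Let $P$ be a closed convex set, let $f$ be an affine function of $(x,y)$, let $h^1,\dots,h^k$ be integral functions, and let $0=\gamma^0\le\gamma^1\le\dots\le\gamma^k\le B$. If the *base inequalities*

$$f\ge0,\qquad f\ge\gamma^i+B(h^i-1)\quad\text{for } i=1,\dots,k \tag{1}$$

hold on $P$, then the *mixed inequality*

$$f\ \ge\ \sum_{i=1}^k(\gamma^i-\gamma^{i-1})\,h^i \tag{2}$$

holds at every point of $P$ with $y$ integral. This is the first inequality of Theorem 2.1 in [16] for affine functions, with $f=\bar f$ and $h^i=\tau^i-g^i$.

The second inequality of that theorem is also of the form (2). To obtain it, replace $f$ by $f-\gamma^1-B(h^1-1)$, and use the numbers $\gamma^i-\gamma^1$ and the functions $h^i-h^1+1$ for $i\ge2$. The case $k=1$ gives the MIR inequalities, and thus the split and Gomory mixed-integer cuts [18].

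Let $M(P)$ be the set of points of $P$ that satisfy all mixed inequalities. There is no limit on $k$ or on the size of the coefficients. Put $M^0(P)=P$ and $M^{r+1}(P)=M(M^r(P))$. The *mixing rank* of an inequality is the least $r$ such that it holds on $M^r(P)$. Note that $P\subseteq P'$ implies $M(P)\subseteq M(P')$.

**Example 1.1** *Consider LCC with capacity 3 and demands $(2,1,1,2,1,3)$, and let $x_t,s_t,y_t$ denote production, stock and setup. Mixing $s_1+3y_2\ge1$ and $s_1+3y_2+3y_3\ge2$ gives $s_1\ge(1-y_2)+(1-y_2-y_3)$. The point*

$$x=(\tfrac52,\tfrac32,1,\tfrac32,\tfrac12,3),\qquad y=(1,\tfrac12,\tfrac12,\tfrac12,\tfrac12,1)$$

*satisfies this inequality. We will see that it satisfies every inequality of mixing rank one, and that it violates the valid inequality*

$$s_1+s_5+(3y_2-x_2)+(3y_4-x_4)+(y_1+y_2+y_3-2)+(y_1+\dots+y_5-3)\ \ge\ 1.$$

In Section 2 we give a condition under which a point survives many rounds of mixing. In Section 3 we use it to show that the worst-case mixing rank of LCC is $\Theta(n)$. To our knowledge, it was not known to be unbounded. In Section 4 we show that branch-and-cut with general split disjunctions and mixed inequalities of rank at most $r$ can need $2^{\Omega(n/(r+1)^2)}$ leaves. Section 5 extends both lower bounds to other cuts. In Section 6 we turn to the network design model of [16], where mixing may not terminate at all.

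## 2 Half-Integral Points.

The key observation is that, at a half-integral point, at most two of the base inequalities matter.

**Lemma 2.1** *Let $q\in P$ with $y(q)=y^0+\frac12\sum_{j\in J}v^j$, where $y^0$ and the $v^j$ are integral vectors. Suppose that, for every $j\in J$, the point $q$ is the midpoint of two points of $P$ whose $y$-parts are $y(q)\pm\frac12v^j$. Then $q\in M(P)$.*

**Proof.** Suppose that (1) holds on $P$. We first establish the following claim.

$(*)$ Let $a$ be affine, let $g$ be an integral function with $g(q)=\frac12$, and let $0\le\delta\le B$. If $f\ge a$ and $f\ge a+\delta+B(g-1)$ hold on $P$, then $f(q)\ge a(q)+\delta/2$.

As $g(q)$ is not an integer, the linear part of $g$ takes an odd value on some $v^j$. So $g$ takes integer values at the two points associated with this $j$. For integer $g$ we have $\max\{0,\delta+B(g-1)\}\ge\delta g$. Hence $f\ge a+\delta g$ holds at both points, and therefore at $q$. This proves $(*)$.

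Let $R$ be the right-hand side of (2) at $q$. Each $h^i(q)$ is a multiple of $\frac12$. Let $\beta=\max_i h^i(q)$, and let $u$ be the last index with $h^u(q)=\beta$.

If $\beta\le0$, then $R\le0\le f(q)$.

If $\beta=\frac12$, then $R\le\gamma^u/2$. Applying $(*)$ with $a=0$, $g=h^u$ and $\delta=\gamma^u$ gives $f(q)\ge R$.

If $\beta\ge1$, let $w\ge u$ be the last index with $h^w(q)\ge\beta-\frac12$. Put $a=\gamma^u+B(h^u-1)$ and $\delta=\gamma^w-\gamma^u$. Then

$$
\begin{aligned}
R&\le\gamma^u\beta+(\gamma^w-\gamma^u)(\beta-\tfrac12)+(\gamma^k-\gamma^w)(\beta-1)\\
&=\gamma^u+\gamma^k(\beta-1)+\delta/2\\
&\le a(q)+\delta/2.
\end{aligned}
$$

When $w=u$, this gives $R\le a(q)\le f(q)$. When $w>u$, the function $g=h^w-h^u+1$ has $g(q)=\frac12$, and base inequality $w$ reads $f\ge a+\delta+B(g-1)$. So $(*)$ again gives $f(q)\ge R$. ∎

A *cube* of dimension $m$ is a family of points $q^S$, for $S\subseteq\{1,\dots,m\}$, such that

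$$y(q^S)=y^0+\sum_{j\in S}v^j$$

for some integral vectors $y^0,v^1,\dots,v^m$. The continuous parts of these points are arbitrary, and the points need not belong to $P$. A *face* of dimension $e$ is obtained by prescribing, for $m-e$ indices, whether they belong to $S$. Its *center* is the average of its $2^e$ points. An *edge* is a face of dimension one.

**Theorem 2.2** *If the center of every edge of a cube lies in $P$, then the center of every face of dimension $e\ge1$ lies in $M^{e-1}(P)$. In particular, the center of the cube lies in $M^{m-1}(P)$.*

**Proof.** We use induction on $e$. Let $q$ be the center of a face of dimension $e\ge2$, and let $J$ be its set of free indices. Prescribing an index $j\in J$ in the two possible ways gives two faces of dimension $e-1$. Their centers lie in $M^{e-2}(P)$, have $y$-parts $y(q)\pm\frac12v^j$, and have midpoint $q$. Lemma 2.1, applied to $M^{e-2}(P)$, gives $q\in M^{e-1}(P)$. ∎

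Induction over the centers of faces goes back to Chvátal, Cook and Hartmann [5], and is used for split cuts in [9] and [10]. Lemma 2.1 is what makes it available for mixed inequalities of any length.

## 3 Constant Capacity Lot-Sizing.

The feasible set of LCC with capacity $C$ and demands $d_t$ is

$$X^{LCC}=\Big\{(x,s,y)\ :\ s_{t-1}+x_t=d_t+s_t,\ \ 0\le x_t\le Cy_t,\ \ s_t\ge0,\ \ y_t\in\{0,1\}\ \text{ for }1\le t\le n\Big\},$$

where $s_0=s_n=0$. Both $x$ and $s$ are continuous. We write $P^{LCC}$ for the relaxation with $0\le y_t\le1$.

### 3.1 A Valid Inequality.

Fix $m\ge1$, and let $n=2m+2$ and $C=3$. The cumulative demands $D_t=d_1+\dots+d_t$ are

$$D_1=2,\qquad D_{2i}=3i,\quad D_{2i+1}=3i+1\quad(1\le i\le m),\qquad D_n=3m+4. \tag{3}$$

Thus every demand is 1, 2 or 3. With $Y_t=y_1+\dots+y_t$, define

$$\sigma=s_1+s_{n-1}+\sum_{i=1}^m(3y_{2i}-x_{2i})+\sum_{i=1}^m(Y_{2i+1}-i-1). \tag{4}$$

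**Lemma 3.1** *The inequality $\sigma\ge1$ is valid for $X^{LCC}$. It remains valid if $s_n=0$ is relaxed to $s_n\ge0$.*

**Proof.** A feasible point has $3Y_t\ge D_t$. So $y_1=1$ and $Y_{2i+1}\ge i+1$, and every term of (4) is non-negative. If some $Y_{2i+1}$ exceeds $i+1$, we are done. We may therefore assume that $y_{2i}+y_{2i+1}=1$ for all $i$.

Suppose that $y_{2i}=0$ for some $i$. Then $3Y_{2i}=3i=D_{2i}$, so every period up to $2i$ that has a setup produces at full capacity. In particular $x_1=3$ and $s_1=1$.

Otherwise $y_{2i}=1$ and $x_{2i+1}=0$ for all $i$. Then $s_{n-1}=x_1+\sum_i x_{2i}-(3m+1)$, and so

$$s_{n-1}+\sum_{i=1}^m(3y_{2i}-x_{2i})=x_1-1\ge1.\qquad ∎$$

We next describe $2^m$ points at which this inequality is tight. For $S\subseteq\{1,\dots,m\}$, the plan $p^S$ has setups in periods $1$ and $n$, in period $2i+1$ for $i\in S$, and in period $2i$ for $i\notin S$. Each period with a setup produces 3 units, with the following exceptions:

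(i) if $S=\emptyset$, then $x_1=x_n=2$;

(ii) if $S\ne\emptyset$ and $l=\max S$, then $x_{2l+1}=1$.

In both cases the total production is $3m+4$. In case (i), the cumulative production is 2 in period 1, and it is $3i+2$ in periods $2i$ and $2i+1$. So the plan is feasible, with $s_1=0$ and $s_{n-1}=1$.

In case (ii), the cumulative production is $3Y_t\ge D_t$ for $t\le2l$. It is $3l+1$ in period $2l+1$, and $3i+1$ in periods $2i$ and $2i+1$ for $i>l$. So the plan is feasible, with $s_1=1$ and $s_{n-1}=0$.

Both sums in (4) vanish at these plans. Hence $\sigma(p^S)=1$ for every $S$.

### 3.2 The Rank of the Inequality.

Let $\tilde p$ be obtained from $p^\emptyset$ by moving one unit of production from period 1 to period $n$. It has

$$x_1=1,\quad x_n=3,\quad s_1=-1,\quad s_{2i}=1,\quad s_{2i+1}=0\quad(1\le i\le m).$$

The only constraint that $\tilde p$ violates is $s_1\ge0$, while every $p^S$ with $S\neq\emptyset$ has $s_1=1$. Therefore

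$$\sigma(\tilde p)=-1,\qquad\text{and}\qquad \tfrac12(\tilde p+p^S)\in P^{LCC}\ \text{ for all }S\ne\emptyset. \tag{5}$$

**Theorem 3.2** *For capacity 3 and the demands (3), the valid inequality $\sigma\ge1$ has mixing rank at least $m=n/2-1$. On the other hand, $M^n(P^{LCC})=conv(X^{LCC})$ for every instance with $n$ periods.*

**Proof.** Put $q^\emptyset=\tilde p$, and $q^S=p^S$ for $S\ne\emptyset$. These points form a cube, in which $v^i$ moves a setup from period $2i$ to period $2i+1$. By (5), the center of every edge lies in $P^{LCC}$. By Theorem 2.2, the center $q$ of the cube lies in $M^{m-1}(P^{LCC})$. Since

$$\sigma(q)=1-2^{1-m}<1,$$

the rank is at least $m$.

The upper bound is that of [1] and [18], and we recall the argument. Let $P$ be a polytope on which $0\le y_t\le1$, and let an inequality $\ell\ge0$ hold at all points of $P$ with $y_t\in\{0,1\}$. For large $\mu$, both $\ell+\mu y_t$ and $\ell+\mu(1-y_t)$ are non-negative at all vertices of $P$. These are the base inequalities (1) with $f=\ell+\mu y_t$, $h^1=y_t$, $\gamma^1=\mu$ and $B=2\mu$, and (2) reads $\ell\ge0$. So one round convexifies with respect to $y_t$. Convexifying with respect to $y_1,\dots,y_n$ in turn gives the convex hull [1]. ∎

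Example 1.1 is the case $m=2$. The use of a cube with one infeasible corner recalls the polytope $\{y\in[0,1]^m:\sum_i y_i\ge\frac12\}$ of Cook and Dash [7]. That polytope is settled by a single rounding. Here every $y$-part of the cube is feasible, and only the continuous part of the corner is wrong.

## 4 Mixing Inside Branch-and-Cut.

A *branching tree* is a finite binary tree in which each inner node carries a disjunction

$$\pi y\le\pi_0\quad\text{or}\quad\pi y\ge\pi_0+1$$

with $(\pi,\pi_0)$ integral. Each leaf is identified with the polyhedron $K$ defined by the branching constraints on its path. For a relaxation $P$ and an objective $c$, the *rank $r$ bound* of the tree is

$$\min_{K}\ \min\{c(p):p\in M^r(P\cap K)\}.$$

This is at least the bound obtained by any branch-and-cut algorithm that builds the same tree and adds global or local mixed inequalities of rank at most $r$. Branching constraints have rank zero, a cut inherited from an ancestor keeps its rank, and the number of cuts is unlimited.

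### 4.1 Product Sets in a Leaf.

To apply Theorem 2.2 we must find a whole cube inside one leaf. The next lemma does this for arbitrary branching coefficients. Cutting the factors of a product set at quantiles is a familiar device in lower bounds for linear decision trees (see Gröger and Turán [15]). We choose the quantile according to the sizes of the two subtrees.

**Lemma 4.1** *Let $V_1,\dots,V_m$ be non-empty finite sets of integral vectors, and let $y^0$ be integral. For every branching tree with $L$ leaves, there are a leaf $K$ and subsets $Z_i\subseteq V_i$ with $|Z_i|\ge|V_i|/L$ such that every vector in $y^0+Z_1+\dots+Z_m$ satisfies the constraints of $K$.*

**Proof.** We use induction on $L$, the case $L=1$ being trivial. Let the root carry $(\pi,\pi_0)$. Let the subtree on the side $\pi y\le\pi_0$ have $L_1$ leaves, and let the other have $L_2=L-L_1$.

For each $i$, choose a value $a_i$ of $\pi$ on $V_i$ such that the sets

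$$V_i^-=\{v\in V_i:\pi v\le a_i\},\qquad V_i^+=\{v\in V_i:\pi v\ge a_i\}$$

satisfy $|V_i^-|\ge|V_i|L_1/L$ and $|V_i^+|\ge|V_i|L_2/L$. The least value satisfying the first condition also satisfies the second.

The number $\pi y^0+\sum_i a_i$ is an integer. If it is at most $\pi_0$, then all of $y^0+\sum_iV_i^-$ satisfies $\pi y\le\pi_0$, and we apply the induction hypothesis to the first subtree and the sets $V_i^-$. Otherwise all of $y^0+\sum_iV_i^+$ satisfies $\pi y\ge\pi_0+1$, and we use the second subtree and the sets $V_i^+$. In either case we obtain $|Z_i|\ge|V_i|/L$. ∎

### 4.2 The Lower Bound.

The instance $I(m,N)$ of LCC has capacity 3 and consists of $N$ consecutive *blocks*, each with the $2m+2$ demands given by (3). Stock may be carried from one block to the next. Let $e_b$ be the stock entering block $b$. Let $\sigma_b$ be the expression (4) for block $b$, with periods and setups counted from the start of the block. The objective is to minimize

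$$c=\sum_{b=1}^N\big(\sigma_b+(m+1)e_b\big).$$

Total production is constant. Up to an additive constant, $c$ is therefore an ordinary lot-sizing objective with unit production costs in $\{0,1\}$, holding costs in $\{0,1,m+1\}$ and setup costs in $\{0,\dots,m+3\}$.

**Lemma 4.2** *The optimal value of $I(m,N)$ is $N$.*

**Proof.** Using any plan $p^S$ in each block gives the value $N$. For fixed $y$ the problem is a network flow problem with integral data, so there is an integral optimal solution. We show that each block contributes at least 1 to its value.

If $e_b=0$, this is Lemma 3.1. If $e_b\ge1$, then $e_b+3Y_{2i+1}\ge3i+1$ gives

$$Y_{2i+1}-i-1\ \ge\ -(2+e_b)/3\ \ge\ -e_b .$$

Hence $\sigma_b\ge-me_b$, and the block contributes at least $e_b\ge1$. ∎

**Theorem 4.3** *Let $r\ge0$ and $m=r+1$. Consider the instance $I(m,N)$, which has $n=(2r+4)N$ periods and optimal value $N$, and a branching tree with $L$ leaves.*

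*(i) If*

$$\log_2L\ \le\ \frac{N}{12m}=\frac{n}{24(r+1)(r+2)},$$

*then the rank $r$ bound of the tree is at most $(1-6^{-m})N$.*

*(ii) If the tree branches only on single variables and $L<2^N$, then its rank $r$ bound is at most $N-2^{-r}(N-\log_2L)$, which is less than $N$.*

**Proof.** Given $u_1,\dots,u_m\in\{0,1\}^N$, use in block $b$ the plan $p^S$ with $S=\{i:u_i(b)=1\}$. The resulting setup vector has the form

$$y(u_1,\dots,u_m)=y^0+\varphi_1(u_1)+\dots+\varphi_m(u_m).$$

Here $\varphi_i$ is the injective linear map that moves the setup from period $2i$ to period $2i+1$ in the blocks selected by $u_i$.

Suppose we have a leaf $K$ and pairs $u_i,u_i'$, for $i=1,\dots,m$, such that all $2^m$ ways of choosing one member of each pair give a setup vector in $K$. Call block $b$ *active* if $u_i(b)\ne u_i'(b)$ for all $i$, and let $A$ be the number of active blocks. We claim that

$$\min\{c(p):p\in M^{r}(P^{LCC}\cap K)\}\ \le\ N-2^{1-m}A. \tag{6}$$

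The $2^m$ choices define a cube of feasible plans. In an active block they run through every $p^S$ exactly once. In each active block, replace the one occurrence of $p^\emptyset$ by $\tilde p$. This changes no setup, and the stock between blocks is still zero.

The two ends of an edge use different sets $S$ in every active block, so at most one of them uses $\tilde p$ there. By (5), the center of every edge lies in $P^{LCC}$. It also lies in $K$, which is convex and constrains only $y$. By Theorem 2.2, the center of the cube lies in $M^{m-1}(P^{LCC}\cap K)$. At this point an active block contributes $1-2^{1-m}$ to $c$, and any other block contributes 1. This proves (6).

*(i)* By Lemma 4.1 there are a leaf $K$ and sets $Z_i\subseteq\{0,1\}^N$ with $|Z_i|\ge2^N/L$, such that $y(u_1,\dots,u_m)$ lies in $K$ whenever $u_i\in Z_i$ for all $i$. Let $\theta_{ib}$ be the fraction of the vectors $u\in Z_i$ with $u(b)=1$, and let $H$ be the binary entropy function. Subadditivity of entropy gives $\log_2|Z_i|\le\sum_bH(\theta_{ib})$. Hence

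$$\sum_{i=1}^m\sum_{b=1}^N\big(1-H(\theta_{ib})\big)\ \le\ m\log_2L\ \le\ N/12.$$

All terms are non-negative, and a term with $\theta_{ib}\notin[\frac14,\frac34]$ exceeds $1-H(\frac14)>\frac16$. So at least $N/2$ blocks have $\theta_{ib}\in[\frac14,\frac34]$ for all $i$.

Draw $u_i$ and $u_i'$ uniformly from $Z_i$, with all $2m$ draws independent. Each of these blocks is active with probability

$$\prod_{i=1}^m2\theta_{ib}(1-\theta_{ib})\ \ge\ (3/8)^m.$$

Some outcome therefore has $A\ge(N/2)(3/8)^m$. By (6), the bound of the tree is at most $N-(3/16)^mN\le(1-6^{-m})N$.

*(ii)* Some leaf contains at least $2^{mN}/L$ of the vectors $y(u_1,\dots,u_m)$. A bound on one variable restricts at most one entry $u_i(b)$. So the vectors in this leaf are obtained by fixing at most $\log_2L$ entries and leaving the others free. At least $N-\log_2L$ blocks have no fixed entry. We choose the pairs so that all these blocks are active, and apply (6). ∎

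For each fixed $r$, part (i) says that $2^{\Omega(n)}$ leaves are needed to close a constant relative gap. For large $n$ the gap exceeds one, so rounding the bound up to an integer does not help. The number of leaves needed to prove the exact optimal value remains superpolynomial for $r=o(\sqrt{n/\log n})$. When only single variables are branched on, it remains superpolynomial for $r=o(n/\log n)$.

## 5 Variations.

Section 5 of [16] allows base inequalities with different coefficients, possibly obtained by scaling. In our notation, (2) is then derived from

$$f\ge0,\qquad f\ge\gamma^i+B^i(h^i-1),\quad\text{where }B^i\ge\gamma^k\text{ for all }i. \tag{7}$$

Such an inequality holds on $M^2(P)$. Indeed, the MIR inequality $f\ge\gamma^i+\gamma^i(h^i-1)$ holds on $M(P)$. Since $\gamma^i\le\gamma^k\le B^i$, a convex combination of it with (7) gives $f\ge\gamma^i+\gamma^k(h^i-1)$. So (1) holds on $M(P)$ with $B=\gamma^k$.

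We can also allow cuts from several disjunctions at once. A *$t$-dimensional lattice cut* for $P$ is a linear inequality that, for some integral functions $g^1,\dots,g^t$, holds at all points of $P$ where these functions take integer values. This class contains the $t$-branch split cuts (see [10]). For $t\ge2$, let $M_t(P)$ be the set of points of $M^2(P)$ that satisfy all $t$-dimensional lattice cuts for $P$.

**Theorem 5.1** *Let $t\ge2$ and $rt\le m-1$. Under the hypothesis of Theorem 2.2, the center of the cube lies in $M_t^r(P)$.*

**Proof.** Suppose that a closed convex set $Q$ contains the centers of all faces of dimension at least $e$. It suffices to show that $M_t(Q)$ contains the center $q$ of every face of dimension at least $e+t$. Two applications of Lemma 2.1, as in the proof of Theorem 2.2, give $q\in M^2(Q)$.

Let $J$ be the set of free indices of the face, and let $g^1,\dots,g^t$ be integral functions. For $j\in J$, let $w^j\in GF(2)^t$ list the parities of their linear parts on $v^j$. The vectors $w^j$ span a space of dimension at most $t$. So there is a set $J'\subseteq J$ with $|J'|\le t$ and $\sum_{j\in J'}w^j=\sum_{j\in J}w^j$.

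Prescribe the indices in $J'$ in all possible ways. The centers of the resulting faces lie in $Q$ and have average $q$. Since $\sum_{j\in J\setminus J'}w^j=0$, all of $g^1,\dots,g^t$ take integer values at these centers. Hence $q$ satisfies every cut derived from these functions. ∎

Consequently, $\sigma\ge1$ is not obtained in $r$ rounds of $M_t$ unless $rt\ge m$. Likewise, Theorem 4.3(i) holds for $r$ rounds of $M_t$ at each leaf, with $m=rt+1$ and the condition $\log_2L\le N/(12m)$.

## 6 Capacitated Network Design.

For LCC some limit on the rank is unavoidable, since $n$ rounds give the convex hull. We now show that no limit is needed for the capacity expansion problem of Bienstock and Günlük [4], which is the third application in [16]. We first need a property of the points at which a mixed inequality is tight.

**Lemma 6.1** *Let $T$ be a non-empty set of points that satisfy (1) and satisfy (2) at equality. If their $y$-parts are integral and congruent modulo 2, then one of the inequalities (1) is tight at all points of $T$.*

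**Proof.** After deleting the terms of (2) with coefficient zero, we may assume that $0<\gamma^1<\dots<\gamma^k$. If no term remains, then $f=0$ on $T$. Otherwise take a point of $T$, let $\beta=\max_ih^i$, and let $u$ be the last index with $h^u=\beta$.

If $\beta\le0$, equality in (2) forces $f=0$ and $h^1=\dots=h^k=0$. If $\beta\ge1$, then

$$\sum_{i=1}^k(\gamma^i-\gamma^{i-1})h^i\ \le\ \gamma^u+\gamma^k(\beta-1)\ \le\ \gamma^u+B(\beta-1)\ \le\ f,$$

and equality must hold throughout. So $h^i=\beta$ for $i\le u$, $h^i=\beta-1$ for $i>u$, and base inequality $u$ is tight. Moreover, $\beta=1$ unless $\gamma^k=B$.

The vectors $(h^1,\dots,h^k)$ at the points of $T$ are congruent modulo 2. If $\gamma^k<B$, they are 0-1 vectors, hence equal, and the same base inequality is tight at all the points.

If $\gamma^k=B$, then base inequality $u=k$ is also tight in the case $\beta\le0$. In both cases $u$ is the last index with $h^u\equiv h^1 \pmod 2$, so it is the same at all the points. ∎

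In the capacity expansion problem, each edge $e$ of an undirected graph has an existing capacity $k_e$, and we install $y_e\in\mathbb Z_+$ batches of size $C$ on it. The flow in each direction on $e$ is non-negative and at most $Cy_e+k_e$.

We take $C=2$ and the graph $G$ with nodes $o,a_1,a_2,a_3,b_1,b_2,b_3,t$ and the edges of Table 1, where indices are taken modulo 3.

| edges, for $i=1,2,3$ | type | existing capacity |
|---|---|---|
| $oa_i$ and $b_it$ | outer | 0 |
| $a_ib_i$ | middle | 4 |
| $a_ib_{i+1}$ | middle | 1 |

Table 1: The network $G$

The network $G_N$ consists of $N$ copies of $G$, with node $t$ of each copy identified with node $o$ of the next. A single commodity of 4 units must be sent from the first $o$ to the last $t$.

In one copy, call the direction $o\to a\to b\to t$ *forward*, and let $z_i$ be the forward flow on $a_ib_{i+1}$. Let $\rho\ge0$ be the sum of all backward flows, of the variables $y_e$ on the middle edges, and of the unused forward capacities on the outer edges. We minimize the sum of $3\rho-z_1$ over the copies.

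**Theorem 6.2** *The optimal value for $G_N$ is zero. Consider a branching tree with fewer than $(3/2)^N$ leaves. At each leaf, add to the linear relaxation and the branching constraints any finite sequence of mixed inequalities, each derived from the constraints that precede it. Then the resulting linear program has negative value at some leaf.*

*In particular, no finite sequence of mixed inequalities gives the convex hull for $G$.*

**Proof.** For fixed $y$ there is an integral optimal flow, so it suffices to show that $3\rho-z_1\ge0$ in each copy at integral solutions. If $\rho\ge1$, then $z_1\le1+2y_{a_1b_2}\le3\rho$.

If $\rho=0$, then $0\le z_i\le1$, and flow conservation at $a_i$ and $b_i$ gives

$$z_i\le2y_{oa_i},\qquad 2y_{b_it}=2y_{oa_i}-z_i+z_{i-1}.$$

The equations force $z_1=z_2=z_3$. As $\sum_iy_{oa_i}=2$, some $y_{oa_i}$ is zero, and so $z_1=0$.

The value zero is attained by choosing in each copy one route $o\,a_i\,b_i\,t$, sending all 4 units along it, and installing two batches on each of its outer edges. This gives $3^N$ optimal solutions, all with even $y$.

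Some leaf contains more than $2^N$ of these solutions. So there is a copy of $G$ in which they use all three routes. Choose three solutions in the leaf that use different routes in this copy, and let $q$ be their average.

Let $d$ be the circulation that, in this copy, raises the forward flow on every $a_ib_{i+1}$ by one and lowers it on every $a_ib_i$ by one. At $q$ these flows are $0$ and $4/3$, respectively. Hence, for $0<\epsilon\le1$, the point $q+\epsilon d$ satisfies the linear relaxation and the branching constraints, and has value $-\epsilon$.

We show by induction that each cut of the leaf holds at $q+\epsilon d$ for all small $\epsilon>0$. The cut holds at the three chosen solutions, and hence at $q$. If it is not tight at $q$, there is nothing more to prove.

If it is tight at $q$, then it is tight at all three solutions. By Lemma 6.1, one of its base inequalities is tight at all three, and hence at $q$. This base inequality is implied by the preceding constraints, so it holds at $q+\epsilon d$ for small $\epsilon>0$. Since $d$ does not change $y$, the function $f$ does not decrease along $d$. The right-hand side of (2) is constant along $d$, so the cut holds at $q+\epsilon d$.

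There are finitely many cuts, so one $\epsilon>0$ serves for all of them. The last statement is the case of $N=1$ and a single leaf. ∎

For $N=1$, the example realizes the triangle of Cook, Kannan and Schrijver [8] inside a single commodity flow problem. Copies of a small hard instance are also used to bound the size of branching trees by Basu, Conforti, Di Summa and Jiang [3].

## 7 Conclusion.

One round of mixing solves uncapacitated lot-sizing, and it solves the constant capacity problem under Wagner-Whitin costs. We have shown that for general costs the number of rounds can be linear, already for capacity 3. With any fixed number of rounds, general branching still needs exponentially many leaves. The obstacle is therefore not the search for good base inequalities, since our closure uses all of them. On the same instances, the extended formulation of [19] gives the optimal value by solving one linear program.

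The results concern affine base inequalities in the original variables, with rounding and branching applied only to $y$. They do not cover algorithms that declare production or flow variables integer. Nor do they cover the rule for independent constraints in Section 6 of [16].

Two questions remain open. We do not know whether the exponent $n/(r+1)^2$ in Theorem 4.3(i) can be improved to $n/(r+1)$, as it can for branching on single variables. We also do not know whether every facet of $conv(X^{LCC})$ has a derivation by polynomially many mixed inequalities when the rank is not restricted.

## References

[1] E. Balas, "Disjunctive Programming", *Annals of Discrete Mathematics* 5 (1979), 3-51.

[2] I. Barany, T.J. Van Roy and L.A. Wolsey, "Uncapacitated Lot-Sizing: The Convex Hull of Solutions", *Mathematical Programming Study* 22 (1984), 32-43.

[3] A. Basu, M. Conforti, M. Di Summa and H. Jiang, "Complexity of Branch-and-Bound and Cutting Planes in Mixed-Integer Optimization II", *Combinatorica* 42 (2022), 971-996.

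[4] D. Bienstock and O. Günlük, "Capacitated Network Design: Polyhedral Structure and Computation", *INFORMS Journal on Computing* 8 (1996), 243-259.

[5] V. Chvátal, W. Cook and M. Hartmann, "On Cutting-Plane Proofs in Combinatorial Optimization", *Linear Algebra and its Applications* 114/115 (1989), 455-499.

[6] M. Conforti, M. Di Summa, F. Eisenbrand and L.A. Wolsey, "Network Formulations of Mixed-Integer Programs", *Mathematics of Operations Research* 34 (2009), 194-209.

[7] W. Cook and S. Dash, "On the Matrix-Cut Rank of Polyhedra", *Mathematics of Operations Research* 26 (2001), 19-30.

[8] W. Cook, R. Kannan and A. Schrijver, "Chvátal Closures for Mixed Integer Programming Problems", *Mathematical Programming* 47 (1990), 155-174.

[9] G. Cornuéjols and Y. Li, "On the Rank of Mixed 0,1 Polyhedra", *Mathematical Programming* 91 (2002), 391-397.

[10] S. Dash and Y. Dubey, "On Polytopes with Linear Rank with respect to Generalizations of the Split Closure", arXiv:2110.04344 (2021).

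[11] S. Dash and O. Günlük, "On Mixing Inequalities: Rank, Closure, and Cutting-Plane Proofs", *SIAM Journal on Optimization* 20 (2009), 1090-1109.

[12] S.S. Dey, "A Note on the Split Rank of Intersection Cuts", *Mathematical Programming* 130 (2011), 107-124.

[13] S.S. Dey and P. Shah, "Lower Bound on Size of Branch-and-Bound Trees for Solving Lot-Sizing Problem", arXiv:2112.03965 (2021).

[14] M. Florian and M. Klein, "Deterministic Production Planning with Concave Costs and Capacity Constraints", *Management Science* 18 (1971), 12-20.

[15] H.D. Gröger and G. Turán, "On Linear Decision Trees Computing Boolean Functions", *Proceedings of ICALP 1991*, Lecture Notes in Computer Science 510, 707-718.

[16] O. Günlük and Y. Pochet, "Mixing Mixed-Integer Inequalities", CORE Discussion Paper 9811 (1998); *Mathematical Programming* 90 (2001), 429-457. Section and theorem numbers refer to the discussion paper.

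[17] J. Luedtke, S. Ahmed and G.L. Nemhauser, "An Integer Programming Approach for Linear Programs with Probabilistic Constraints", *Mathematical Programming* 122 (2010), 247-272.

[18] G.L. Nemhauser and L.A. Wolsey, "A Recursive Procedure to Generate All Cuts for 0-1 Mixed Integer Programs", *Mathematical Programming* 46 (1990), 379-390.

[19] Y. Pochet and L.A. Wolsey, "Lot-Sizing with Constant Batches: Formulation and Valid Inequalities", *Mathematics of Operations Research* 18 (1993), 767-785.

[20] Y. Pochet and L.A. Wolsey, "Polyhedra for Lot-Sizing with Wagner-Whitin Costs", *Mathematical Programming* 67 (1994), 297-323.

[21] M. Van Vyve, "The Continuous Mixing Polyhedron", *Mathematics of Operations Research* 30 (2005), 441-452.

[22] Q. Yu and S. Küçükyavuz, "Convexification of Classes of Mixed-Integer Sets with L♮-Convexity", arXiv:2511.19754 (2025).
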